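# The Exact Minimax Constant and a Sharp Round Threshold for Deadline-Constrained Layered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous federated learning (FL) with deadlines, slow users deliver only some layers of their gradients. ADEL-FL, due to Goren, Lang, Shlezinger and Cohen, selects deadlines and batch sizes by minimizing a convergence bound. That bound assumes bounded gradients, and it remains at least of order $1/R$ after $R$ rounds, however large the time budget $T$. We keep the system model, change the server update, and prove a bound with neither limitation. A matching lower bound holds for all adaptive randomized protocols. For an explicit constant $V$ and an explicit threshold $R_0=\Theta(\log T)$, the minimax squared error for $R\ge R_0$ is $\frac VT\big[1+\Theta\big(\frac1{R-R_0+1}+\frac1{\sqrt T}\big)\big]$. Below $R_0$ it grows geometrically with the number of missing rounds. This determines the leading constant exactly, the required number of rounds up to an additive constant, and the order of the second term.

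## I. Introduction

Federated learning trains one model on data that stay with many users [2]. In each round of its synchronous form, a server sends out a model and combines the gradients that come back. Slow users, known as stragglers, then dictate the training time.

One remedy is to close each round at a deadline and drop the late users [3]. Straggler-aware layer-wise FL [4] also keeps the layers that a late user has already backpropagated. ADEL-FL [1] builds on this by tuning deadlines and batch sizes for $R$ rounds and total time $T$. Its main result, [1, Theorem 1], bounds the expected squared distance to the optimum for smooth strongly convex objectives with exponential layer computation times.

That theorem requires non-increasing deadlines and a probability below $0.2$ that a layer receives no update. It also assumes a uniform bound $G^2$ on the second moments of the gradients, which no strongly convex function satisfies on the whole space [5]. For an $L$-layer model, it charges a variance of at least $4LG^2$ in every round. Certifying an error of order $1/T$ therefore takes order $T$ rounds.

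Sharper results exist in neighboring models. Optimal time complexities are known for workers with fixed speeds [6], and up to logarithmic factors for heterogeneous strongly convex problems [7]. Random computation times are treated in [8]. Accelerated stochastic methods are optimal up to constant factors [9]–[11], or instance-optimal up to logarithmic factors [12]. Exact constants are available for averaged stochastic gradient descent (SGD) in the limit of many steps [13] and for short-step SGD [14], neither of which is accelerated. Without noise, the optimal contraction of the distance is $1-1/\sqrt\kappa$ per step, where $\kappa$ is the condition number [15]–[17]. These results do not say how many rounds and how much time are needed to reach the best statistical constant.

We answer this question in the model of [1]. Consider $U$ users with speeds $P_u$ and gradient variances $\sigma_u^2$. Let $\rho_c$ be the strong convexity constant, let $\Delta$ bound the initial squared distance, and put $\gamma=1-1/\sqrt\kappa$. Define

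$$
\phi=\max_{x>0}\frac{\mathbb P(\mathrm{Poiss}(x)\ge L)}{x},\qquad
V=\frac1{\phi\rho_c^2U^2}\sum_{u=1}^U\frac{\sigma_u^2}{P_u},\qquad
R_0=\frac{\log(T\Delta/V)}{2\log(1/\gamma)}. \tag{1}
$$

Our main result, Theorem 4, states that for large $T$, uniformly in $R$, the minimax error is

$$
\mathcal E(R,T)=
\begin{cases}
\Theta\big(\Delta\gamma^{2R}\big), & R\le R_0,\\[4pt]
\dfrac VT\left[1+\Theta\!\left(\dfrac1{R-R_0+1}+\dfrac1{\sqrt T}\right)\right], & R\ge R_0.
\end{cases} \tag{2}
$$

The upper bound is attained by *Growing-deadline Layered Accelerated Descent* (GLAD-FL), whose ingredients have earlier sources. The server runs a variable-gain form of the triple momentum method [15], related to robust momentum [18], and our potential function follows [16]. The gradient memory is of the type used in DIANA [19]. Constant and then decreasing accelerated steps appear in [11], growing batches in [20], and workloads that maximize the expected return by a deadline in [21]. The lower bound adapts the chain of Drori and Taylor [17], with a random embedding as in [22] and a Gaussian prior as in [23].

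### Summary of Contributions

- **Convergence bound.** Theorem 1 covers arbitrary deadlines longer than the upload times and arbitrary batch sizes, without bounded gradients. Missed layers add no variance term that survives large batches.
- **Explicit schedule.** Theorem 2 is a non-asymptotic guarantee that combines the optimal contraction $\gamma^2$ per round with leading constant one in front of $V/T$.
- **Matching lower bound.** Theorem 3 hides a statistical estimation problem behind a chain, so that time spent in the early rounds gives no information about it. This yields (2) and shows that non-increasing deadlines can lose an unbounded factor.
- **Value of partial gradients.** Proposition 1 gives the exact constant when the variance is specified layer by layer.

Section II describes the model, Section III develops GLAD-FL, Section IV proves its optimality, and Section V concludes. The proofs are in the appendix.

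## II. Preliminaries and Problem Formulation

### A. Federated Learning

A model $\mathbf w=[\mathbf w^1,\dots,\mathbf w^L]$ has $L\ge2$ layers, and user $u$ holds an objective $F_u$. The target is

$$
\mathbf w_{\rm opt}=\arg\min_{\mathbf w}F(\mathbf w),\qquad F=\frac1U\sum_{u=1}^UF_u .
$$

We place the initial model at the origin. In round $t$, user $u$ works on one stochastic gradient $\mathbf g_t^u$, with batch size $S_t^u\ge1$, at a point supplied by the server.

### B. Computation and Communication Heterogeneity

We use the timing model of [1].

- **B1 (computation).** Layers are processed in the order $L,\dots,1$. Each takes an exponential time with mean $S_t^u/P_u$. Given the batch sizes, these times are independent of each other, of the samples, and of the past.
- **B2 (communication).** The upload of user $u$ takes a fixed time $B_u>0$.

Round $t$ lasts exactly its deadline $T_t^{\rm d}$, and unfinished work is discarded. User $u$ thus computes for time $\tau_t^u=(T_t^{\rm d}-B_u)_+$. Let $\mathcal U_t^l$ be the set of users that deliver layer $l$. The probability that $u\in\mathcal U_t^l$ is

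$$
q_t^{u,l}=\pi_l(x_t^u),\qquad x_t^u=\frac{P_u\tau_t^u}{S_t^u},\qquad
\pi_l(x)=\mathbb P\big(\mathrm{Poiss}(x)\ge L+1-l\big).
$$

We call $x_t^u$ the *allowance* and write $\pi=\pi_1$. The symbols $B_{\max}$, $B_{\min}$ and $P_{\min}$ denote extremes over the users.

### C. Problem Formulation

Before each round, a *protocol* chooses the deadline, the batch sizes, and a query point for each user. At the end it outputs a model $\hat{\mathbf w}$. All choices may be randomized and may depend on everything observed so far. Two requirements must hold for every history.

- **R1 (rounds).** At most $R$ rounds are used. Unused rounds have deadline zero.
- **R2 (time).** $\sum_tT_t^{\rm d}\le T$.

ADEL-FL is one such protocol.

## III. GLAD-FL

### A. Optimization Problem

Problem 1 of [1] optimizes the schedule of a fixed update rule. We optimize over the update rule as well. The admissible instances are specified in Section III-B.

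**Problem 1.** Determine the dimension-free minimax error

$$
\mathcal E(R,T)=\sup_{\text{layer dimensions}}\ \inf_{\text{protocols}}\ \sup_{\text{admissible instances}}\mathbb E\|\hat{\mathbf w}-\mathbf w_{\rm opt}\|^2 .
$$

### B. Deriving the Cost Function

#### 1) Assumptions

An instance is *admissible* if it satisfies the following conditions, in which all parameters are positive and known.

- **A1.** Each $F_u$ is $\rho_c$-strongly convex and $\rho_s$-smooth, with $\kappa=\rho_s/\rho_c>1$.
- **A2.** Given the past and the current choices, the $\mathbf g_t^u$ are independent and unbiased, with variances at most $\sigma_u^2/S_t^u$.
- **A3.** $\|\mathbf w_{\rm opt}\|^2\le\Delta$ and $F(\mathbf w_{\rm opt})-\frac1U\sum_u\min F_u\le\Gamma$.

A1 and A2 are the smoothness, convexity and sampling conditions of [1]. A3 names bounds on the initial distance and the heterogeneity gap, both of which also enter [1, Theorem 1].

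#### 2) Update Rule

Fix learning rates $\eta_t$ whose *gains* $\delta_t=\rho_c\eta_t$ satisfy

$$
1/\sqrt\kappa\ge\delta_1\ge\dots\ge\delta_R>0. \tag{3}
$$

The server stores two models $\mathbf w_t,\mathbf z_t$ and one memory vector $\mathbf a_t^u$ per user, all zero at $t=1$. It queries every user at

$$
\mathbf y_t=\frac{(1-\delta_t)\mathbf z_t+2\delta_t\mathbf w_t}{1+\delta_t}. \tag{4}
$$

From the layers that arrive, it forms

$$
\mathbf d_t^{u,l}=\frac{\mathbb 1\{u\in\mathcal U_t^l\}}{q_t^{u,l}}\big(\mathbf g_t^u-\rho_c\mathbf y_t-\mathbf a_t^u\big)^l,\qquad
\hat{\mathbf g}_t^u=\rho_c\mathbf y_t+\mathbf a_t^u+\mathbf d_t^u. \tag{5}
$$

With $\hat{\mathbf g}_t=\frac1U\sum_u\hat{\mathbf g}_t^u$ and $\alpha_t=1-(1-\delta_t)^3$, the update is

$$
\begin{aligned}
\mathbf w_{t+1}&=(1-\delta_t)\mathbf w_t+\delta_t\mathbf y_t-\eta_t\hat{\mathbf g}_t,\\
\mathbf z_{t+1}&=\mathbf y_t-\delta_t\eta_t\hat{\mathbf g}_t,\qquad
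\mathbf a_{t+1}^u=\mathbf a_t^u+\alpha_t\mathbf d_t^u .
\end{aligned} \tag{6}
$$

The users run the same procedure as in ADEL-FL.

#### 3) Convergence Bound

We begin with the probability of completing a full backward pass.

**Lemma 1 (Completion probability).** The maximum defining $\phi$ is attained at some $x_\star\in[L/2,4L]$, and $\pi_\star:=\pi(x_\star)\ge1/8$. For every $\beta\ge1$,

$$
\frac1{\pi(4L+4\log\beta)}-1\le\beta^{-2}.
$$

The quantity $\phi P_u$ bounds the expected number of fully processed samples per unit time. Its factor $\phi$ is a known constant: $1/\phi$ is the $(L+1)$-core threshold of a random graph [24], about $3.35$ for $L=2$.

**Lemma 2 (Unbiasedness and variance).** Given the past, the errors $\boldsymbol\xi_t^u=\hat{\mathbf g}_t^u-\nabla F_u(\mathbf y_t)$ are independent and have mean zero. Their conditional second moments are at most

$$
\frac{\sigma_u^2}{S_t^uq_t^{u,1}}+\Big(\frac1{q_t^{u,1}}-1\Big)\big\|\nabla F_u(\mathbf y_t)-\rho_c\mathbf y_t-\mathbf a_t^u\big\|^2 .
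$$

Put $\boldsymbol\xi_t=\frac1U\sum_u\boldsymbol\xi_t^u$ and $v_t=\mathbb E\|\boldsymbol\xi_t\|^2$. Define also

$$
J_t=\prod_{j<t}(1-\delta_j)^{-1},\qquad i_t=J_{t+1}-J_t=\delta_tJ_{t+1}.
$$

The next lemma shows that momentum amplifies the noise by a factor that tends to one with the gain.

**Lemma 3 (Noise amplification).** For $1\le t\le R+1$,

$$
J_t^2\,\mathbb E\|\mathbf w_t-\mathbf w_{\rm opt}\|^2\le\Psi_t:=\kappa\Delta+\sum_{j<t}i_j^2(1+3\kappa\delta_j^2)\frac{v_j}{\rho_c^2}.
$$

Combining the last two lemmas with a bound on the memory error gives the counterpart of [1, Theorem 1]. Let

$$
\Delta_\star=\kappa\Big(\Delta+\frac{\Gamma}{\rho_cU}\Big),\qquad \Lambda=72+\frac{128\kappa}U .
$$

**Theorem 1.** Assume A1–A3, B1–B2 and (3). For any deterministic batch sizes and deadlines $T_t^{\rm d}>B_{\max}$,

$$
\mathbb E\|\mathbf w_{R+1}-\mathbf w_{\rm opt}\|^2\le\Delta_\star\prod_{t=1}^Rr_t+\sum_{t=1}^R\eta_t^2(1+3\kappa\delta_t^2)D_t\prod_{j=t+1}^Rr_j, \tag{7}
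$$

where

$$
D_t=\frac1{U^2}\sum_u\frac{\sigma_u^2}{S_t^uq_t^{u,1}},\qquad
r_t=(1-\delta_t)^2+\Lambda\omega_t\delta_t^2,\qquad
\omega_t=\max_u\frac1{q_t^{u,1}}-1 .
$$

For comparison, the bound $b_t$ of [1, Theorem 1] obeys $b_{t+1}\ge(1-\delta_t)b_t+\delta_t^2c$ with $c=4LG^2/\rho_c^2$. This implies $1/b_{t+1}\le1/b_t+1/c$, so $b_{R+1}\ge(1/b_1+R/c)^{-1}$ for every time budget. In (7), the only additive term is the sampling variance of the data expected to arrive, and it vanishes as that amount grows.

### C. GLAD-FL Algorithm

Let $\chi=\lceil2\sqrt\kappa+4\Lambda/\pi_\star\rceil$. By Lemma 1, $\chi=O(\sqrt\kappa+\kappa/U)$ with an absolute constant. Choose an integer $K\in[\chi,R]$, and set $N=R-K$ and $t_1=N+\chi$. The gains and target allowances are

$$
\delta_t=\frac1{\max\{\sqrt\kappa,(t-N+1)/2\}},\qquad
x_t=\begin{cases}4L+4\log\min\{J_{t_1}/J_t,\ R/\gamma\},&t<t_1,\\ x_\star,&t\ge t_1.\end{cases} \tag{8}
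$$

We reserve the time $T_{\rm ov}=RB_{\max}+\sum_tx_t/P_{\min}$ for uploads and rounding. The schedule is

$$
m_t=\frac{i_t(T-T_{\rm ov})}{\sum_jx_ji_j},\qquad
S_t^u=\lceil P_um_t\rceil,\qquad
T_t^{\rm d}=B_{\max}+x_t\Big(m_t+\frac1{P_{\min}}\Big). \tag{9}
$$

Batch sizes first grow geometrically and then linearly. Early rounds are short but have a large allowance, so layers are rarely missed. Late rounds use the allowance that maximizes throughput.

**Algorithm 1 (GLAD-FL).**

1. Compute the gains, batch sizes and deadlines from (8) and (9).
2. For $t=1,\dots,R$:
   - The server broadcasts $\mathbf y_t$ from (4).
   - User $u$ backpropagates for time $T_t^{\rm d}-B_u$ and uploads the finished layers.
   - The server applies (5) and (6).
3. Output $\mathbf w_{R+1}$.

**Theorem 2.** Assume A1–A3 and B1–B2. If $\chi\le K\le R$ and $T>T_{\rm ov}$, then Algorithm 1 meets R1–R2 and

$$
\mathbb E\|\mathbf w_{R+1}-\mathbf w_{\rm opt}\|^2\le3\Delta_\star\Big(\frac\chi K\Big)^4\gamma^{2(R-K)}
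+\frac V{T-T_{\rm ov}}\Big(1+\frac{22\chi}K\Big)\Big(1+\frac{11\chi^2}{\gamma K^2}\Big). \tag{10}
$$

Moreover, $T_{\rm ov}\le R(B_{\max}+4L/P_{\min})+4(R-K+\chi)\log(R/\gamma)/P_{\min}$.

## IV. Optimality Study

### A. Lower Bound

For $0\le N\le R$, let

$$
X_u=\frac1{\phi P_u}\sum_{t>N}S_t^u\,\mathbb 1\{u\in\mathcal U_t^1\}.
$$

This is the amount of first-layer data that user $u$ delivers after round $N$, expressed in units of time. Adaptive scheduling cannot make it both nearly maximal and nearly deterministic.

**Lemma 4 (Delivered data).** For every protocol and any content of the replies, $\mathbb EX_u\le\mathbb E\sum_{t>N}\tau_t^u$. If $0<T_0\le T$ and $B_u\le T$, then

$$
\mathbb E\frac1{T_0+X_u}\ge\frac1{T_0+T}\left[1+c_L\left(\frac1{R-N+1}+\sqrt{\frac{B_u}T}\right)\right],
$$

where $c_L>0$ depends only on $L$.

**Theorem 3.** Let $1\le N\le R$ be an integer with $\rho_c\Delta\gamma^{2N}\le\Gamma$, and put $T_0=U^2V\gamma^{-2N}/\Delta$.

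(i) Among protocols that always satisfy $\sum_{t>N}\tau_t^u\le T'$ for all $u$, the minimax error is at least $V/(T_0+T')$. In particular, $\mathcal E(R,T)\ge V/(T_0+T)$.

(ii) If $T>\max\{T_0,B_{\max}\}$, then

$$
\mathcal E(R,T)\ge\frac V{T_0+T}\left[1+c_L\left(\frac1{R-N+1}+\sqrt{\frac{B_{\min}}T}\right)\right].
$$

### B. The Minimax Error

Theorems 2 and 3 together give our main result.

**Theorem 4.** Fix all parameters except $R$ and $T$. There are positive constants $c,C,T_1$ such that the following holds for all $T\ge T_1$ and all integers $R\ge1$. If $R\le R_0$, then

$$
c\,\Delta\gamma^{2R}\le\mathcal E(R,T)\le C\,\Delta\gamma^{2R}.
$$

If $R\ge R_0$, then

$$
c\Big(\frac1{R-R_0+1}+\frac1{\sqrt T}\Big)\le\frac{T\,\mathcal E(R,T)}V-1\le C\Big(\frac1{R-R_0+1}+\frac1{\sqrt T}\Big).
$$

In particular, as $T\to\infty$, we have $T\mathcal E(R,T)\to V$ if and only if $R-R_0\to+\infty$. Likewise, $T\mathcal E(R,T)\to\infty$ if and only if $R-R_0\to-\infty$.

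### C. Layer-Resolved Noise

Under A2, the worst case places all the noise in the first layer, which backpropagation reaches last. Partial gradients can lower the constant when more is known about the noise.

**Proposition 1.** Replace the variance bound in A2 by a bound $\sigma_{u,l}^2/S_t^u$ for each layer $l$, where $\sigma_{u,l}>0$ and $\sum_l\sigma_{u,l}^2=\sigma_u^2$. If $T\to\infty$ and $R-R_0\to\infty$, then

$$
T\mathcal E(R,T)\to V_{\rm lay}:=\frac1{\rho_c^2U^2}\sum_u\frac1{P_u}\inf_\mu\sum_l\frac{\sigma_{u,l}^2}{\int x^{-1}\pi_l(x)\,d\mu(x)},
$$

where $\mu$ ranges over probability measures on $(0,\infty)$.

Since $\pi(x)\le\pi_l(x)\le x$, we have $\phi V\le V_{\rm lay}\le V$.

### D. Discussion

**Order of the deadlines.** Non-increasing deadlines, as required in [1], leave at most $T(R-N)/R$ for the rounds after $N$. For $R_0\le R\le2R_0$, take $N=\lfloor R_0\rfloor-\lceil\log R/(2\log(1/\gamma))\rceil$, so that $T_0\le U^2T/R$. For large $T$, Theorem 3(i) bounds the minimax error of such protocols from below by

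$$
\frac VT\cdot\frac R{R-R_0+O(\log R)} .
$$

At $R=\lceil R_0+\sqrt{R_0}\rceil$, they lose a factor of order at least $\sqrt{\log T}$ against GLAD-FL.

**Number of rounds.** The optimization of $R$ is proposed as an extension in [1]. By Theorem 4, the best relative excess over $V/T$ has order $T^{-1/2}$, and reaching it takes order $\sqrt T$ rounds. Many more rounds are harmful. If $R$ rounds each last at least $B_{\max}$, Theorem 3(i) applies with constant $N$ and $T'=T-RB_{\min}$. The optimal number of such rounds is therefore $\Theta(\sqrt T)$.

**Scope.** The guarantees concern a modified server that stores one vector per user. The lower bounds use Gaussian noise in high dimension, with one gradient per user per round. The constants $c$ and $C$ in Theorem 4 depend on the fixed parameters and are not claimed to match. We report no experiments.

## V. Conclusion

We replaced the convergence bound of ADEL-FL by one that needs neither bounded gradients nor monotone deadlines, and we showed that the resulting schedule is asymptotically minimax optimal. The best error is asymptotic to $V/T$ exactly when the number of rounds exceeds $R_0$ by a diverging amount. The exact coefficient of the second-order term remains open.

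## Appendix

Dividing all objectives by $\rho_c$, we assume throughout that $\rho_c=1$. Then $\eta_t=\delta_t$ and $\rho_s=\kappa$.

### Appendix A - Proof of Lemma 1

The function $\pi$ is the distribution function of a sum of $L$ unit exponentials. Since $L\ge2$, the ratio $\pi(x)/x$ vanishes at $0$ and at $\infty$, so its maximum is attained. As $\pi$ is strictly convex on $[0,L-1]$, the ratio increases there, and $x_\star\ge L-1\ge L/2$.

Markov's inequality gives $\pi(2L)\ge1/2$, so $\phi\ge1/(4L)$. Hence $x_\star\le1/\phi\le4L$ and $\pi_\star=\phi x_\star\ge1/8$.

The Chernoff bound gives $1-\pi(x)\le2^Le^{-x/2}$. At $x=4L+4\log\beta$ this is at most $\beta^{-2}/2$, which implies the last claim. ∎

### Appendix B - Proof of Lemma 2

Condition on the past. Write $\mathbf b=\nabla F_u(\mathbf y_t)-\mathbf y_t-\mathbf a_t^u$ and $\boldsymbol\zeta=\mathbf g_t^u-\nabla F_u(\mathbf y_t)$. Let $I$ be the indicator of $u\in\mathcal U_t^l$, and let $q=q_t^{u,l}$. Layer $l$ of $\boldsymbol\xi_t^u$ equals $(I/q-1)\mathbf b^l+(I/q)\boldsymbol\zeta^l$. Since $I$ and $\boldsymbol\zeta$ are independent, it has mean zero and second moment

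$$
(1/q-1)\|\mathbf b^l\|^2+\mathbb E\|\boldsymbol\zeta^l\|^2/q .
$$

Sum over $l$ and use $q_t^{u,l}\ge q_t^{u,1}$. Independence across users follows from A2 and B1. ∎

### Appendix C - Proof of Lemma 3

Let $M=\kappa-1$, and let a bar over a point denote subtraction of $\mathbf w_{\rm opt}$. Define

$$
h_u(\mathbf w)=F_u(\mathbf w)-F_u(\mathbf w_{\rm opt})-\langle\nabla F_u(\mathbf w_{\rm opt}),\bar{\mathbf w}\rangle-\tfrac12\|\bar{\mathbf w}\|^2,\qquad h=\frac1U\sum_uh_u .
$$

These functions are convex and $M$-smooth, with minimum zero at $\mathbf w_{\rm opt}$. Every convex $M$-smooth function $f$ satisfies [25, Theorem 2.1.5]

$$
\langle\nabla f(\mathbf y),\mathbf y-\mathbf y'\rangle\ge f(\mathbf y)-f(\mathbf y')+\frac{\|\nabla f(\mathbf y)-\nabla f(\mathbf y')\|^2}{2M}. \tag{C.1}
$$

In particular, $\|\nabla h_u\|^2\le2Mh_u$ and $\|\nabla h\|^2\le2Mh$.

Put $h_t=h(\mathbf y_t)$, $\mathbf s_t=\nabla h(\mathbf y_t)$ and $\mathbf W_t=J_t\bar{\mathbf w}_t$. Define

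$$
A_t=J_{t+1}^2(1-\delta_t^2)=J_t^2+2i_tJ_t,\qquad
c_t=\frac{A_t}M-i_t^2=\frac{J_{t+1}^2(1-\kappa\delta_t^2)}M .
$$

Then $A_t\ge J_t^2\ge A_{t-1}$. By (3), $c_t$ is nonnegative and non-decreasing. Since $\hat{\mathbf g}_t=\bar{\mathbf y}_t+\mathbf s_t+\boldsymbol\xi_t$, equations (4) and (6) become

$$
\begin{gathered}
\mathbf W_{t+1}=\mathbf W_t-i_t(\mathbf s_t+\boldsymbol\xi_t),\qquad
J_{t+1}^2\bar{\mathbf z}_{t+1}=A_t\bar{\mathbf y}_t-i_t^2(\mathbf s_t+\boldsymbol\xi_t),\\
A_t\bar{\mathbf y}_t=J_t^2\bar{\mathbf z}_t+2i_t\mathbf W_t .
\end{gathered}
$$

For $t\ge2$, it follows that

$$
2i_t\mathbf W_t=(A_t-A_{t-1})\bar{\mathbf y}_t+A_{t-1}(\mathbf y_t-\mathbf y_{t-1})+i_{t-1}^2(\mathbf s_{t-1}+\boldsymbol\xi_{t-1}).
$$

Take the inner product with $\mathbf s_t$, and apply (C.1) with $\mathbf y'=\mathbf w_{\rm opt}$ and $\mathbf y'=\mathbf y_{t-1}$:

$$
\begin{aligned}
2i_t\langle\mathbf s_t,\mathbf W_t\rangle\ge{}&A_th_t-A_{t-1}h_{t-1}+\frac{A_t-A_{t-1}}{2M}\|\mathbf s_t\|^2\\
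&+\frac{A_{t-1}}{2M}\|\mathbf s_t-\mathbf s_{t-1}\|^2+i_{t-1}^2\langle\mathbf s_t,\mathbf s_{t-1}+\boldsymbol\xi_{t-1}\rangle .
\end{aligned} \tag{C.2}
$$

Consider the potential

$$
\Phi_t=\mathbb E\Big[\|\mathbf W_t-i_t\mathbf s_t\|^2+A_th_t-\tfrac12i_t^2\|\mathbf s_t\|^2\Big].
$$

Lemma 2 gives

$$
\mathbb E\|\mathbf W_t\|^2=\mathbb E\|\mathbf W_{t-1}-i_{t-1}\mathbf s_{t-1}\|^2+i_{t-1}^2v_{t-1}. \tag{C.3}
$$

Expand the square in $\Phi_t$ and substitute (C.2) and (C.3). This yields

$$
\begin{aligned}
\Phi_t-\Phi_{t-1}\le{}&i_{t-1}^2\big(v_{t-1}-\mathbb E\langle\mathbf s_t,\boldsymbol\xi_{t-1}\rangle\big)\\
&-\frac{c_t-c_{t-1}}2\mathbb E\|\mathbf s_t\|^2-\frac{c_{t-1}}2\mathbb E\|\mathbf s_t-\mathbf s_{t-1}\|^2 .
\end{aligned}
$$

The second line is nonpositive. For the inner product, write $\mathbf y_t=\mathbf y'-\vartheta\boldsymbol\xi_{t-1}$, where $\mathbf y'$ is determined before round $t-1$ and

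$$
\vartheta=\frac{(1-\delta_t)\delta_{t-1}^2+2\delta_t\delta_{t-1}}{1+\delta_t}\le3\delta_{t-1}^2 .
$$

Since $\mathbb E\langle\nabla h(\mathbf y'),\boldsymbol\xi_{t-1}\rangle=0$, smoothness gives $|\mathbb E\langle\mathbf s_t,\boldsymbol\xi_{t-1}\rangle|\le3M\delta_{t-1}^2v_{t-1}$. Thus $\Phi_t-\Phi_{t-1}\le\Psi_t-\Psi_{t-1}$.

At $t=1$ we have $\mathbf W_1=\bar{\mathbf y}_1$ and $A_1=1+2i_1$. By (C.1) and $c_1\ge0$,

$$
\Phi_1\le\|\bar{\mathbf y}_1\|^2+h_1+\frac{\|\mathbf s_1\|^2}{2M}\le\kappa\Delta .
$$

Hence $\Phi_t\le\Psi_t$ for all $t\le R$. Because $A_th_t\ge A_t\|\mathbf s_t\|^2/(2M)\ge i_t^2\|\mathbf s_t\|^2/2$, equation (C.3) gives

$$
\mathbb E\|\mathbf W_{t+1}\|^2\le\Phi_t+i_t^2v_t\le\Psi_{t+1}.
$$

Also $\|\mathbf W_1\|^2\le\Delta\le\Psi_1$. ∎

### Appendix D - Proof of Theorem 1

Keep the notation of Appendix C. Let

$$
\mathbf s_t^u=\nabla h_u(\mathbf y_t),\qquad
\mathbf e_t^u=\mathbf a_t^u-\nabla F_u(\mathbf w_{\rm opt})+\mathbf w_{\rm opt},
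$$

and put $\Sigma_t=U^{-2}\sum_u\mathbb E\|\mathbf s_t^u\|^2$ and $H_t=U^{-2}\sum_u\mathbb E\|\mathbf e_t^u\|^2$. The vector inside the norm in Lemma 2 is $\mathbf s_t^u-\mathbf e_t^u$, so

$$
v_t=\frac1{U^2}\sum_u\mathbb E\|\boldsymbol\xi_t^u\|^2\le D_t+2\omega_t(\Sigma_t+H_t). \tag{D.1}
$$

We first bound $\Sigma_t$. From $\frac12i_t^2\|\mathbf s_t\|^2\le\|\mathbf W_t\|^2+\|\mathbf W_t-i_t\mathbf s_t\|^2$ we get $A_t\mathbb Eh_t\le\Phi_t+\mathbb E\|\mathbf W_t\|^2\le2\Psi_t$. Since $A_t\ge J_{t+1}^2M/\kappa$,

$$
\Sigma_t\le\frac{2M}U\mathbb Eh_t\le\frac{4\kappa\Psi_t}{UJ_{t+1}^2}. \tag{D.2}
$$

The memory error satisfies $\mathbf e_{t+1}^u=(1-\alpha_t)\mathbf e_t^u+\alpha_t(\mathbf s_t^u+\boldsymbol\xi_t^u)$. By unbiasedness and convexity,

$$
H_{t+1}\le(1-\alpha_t)H_t+\alpha_t\Sigma_t+\alpha_t^2v_t .
$$

Multiply by $J_{t+1}^3$, and use $\alpha_t\le3\delta_t$ and (D.2):

$$
J_{t+1}^3H_{t+1}\le J_t^3H_t+\frac{12\kappa}Ui_t\Psi_t+9J_{t+1}i_t^2v_t .
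$$

Sum over the rounds before $t$ and divide by $J_t\ge1$. As $\sum_{j<t}i_j\le J_t$, we obtain

$$
J_t^2H_t\le H_1+\frac{12\kappa}U\Psi_t+9(\Psi_t-\kappa\Delta).
$$

The vectors $\nabla F_u(\mathbf w_{\rm opt})$ sum to zero, and by smoothness their mean squared norm is at most $2\kappa\Gamma$. Thus $H_1\le(2\kappa\Gamma+\Delta)/U$. With $E_t=(\Psi_t+\kappa\Gamma/U)/J_t^2$, it follows that

$$
\Sigma_t+H_t\le(9+16\kappa/U)E_t=\Lambda E_t/8 .
$$

Using (D.1) and $1+3\kappa\delta_t^2\le4$, we conclude that

$$
E_{t+1}=(1-\delta_t)^2E_t+\delta_t^2(1+3\kappa\delta_t^2)v_t\le r_tE_t+\delta_t^2(1+3\kappa\delta_t^2)D_t .
$$

Here $E_1=\Delta_\star$, and $E_{R+1}$ bounds the final error by Lemma 3. Unrolling the recursion gives (7). ∎

### Appendix E - Proof of Theorem 2

The deadlines in (9) sum to $T$. The bound on $T_{\rm ov}$ follows from (8) and $x_\star\le4L$. By (9), $x_t^u\ge x_t\ge x_\star$, so $q_t^{u,1}\ge\pi_\star=\phi x_\star$ and

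$$
D_t\le\frac V{x_\star m_t}. \tag{E.1}
$$

Put $\nu_t=i_t/J_{R+1}$, so that $\sum_t\nu_t\le1$, and let $\Xi_t=\Lambda\sum_{j=t}^R\omega_j(i_j/J_j)^2$. Since $r_t=(1-\delta_t)^2[1+\Lambda\omega_t(i_t/J_t)^2]$, Theorem 1 bounds the error by

$$
\frac{\Delta_\star e^{\Xi_1}}{J_{R+1}^2}+\frac V{T-T_{\rm ov}}
\underbrace{\Big(\sum_t\nu_t\frac{x_t}{x_\star}\Big)}_{Y_1}
\underbrace{\Big(\sum_t\nu_t(1+3\kappa\delta_t^2)e^{\Xi_{t+1}}\Big)}_{Y_2}. \tag{E.2}
$$

*Weights.* For $t=N+k$ with $\chi\le k\le K$, we have $\delta_t=2/(k+1)$. Therefore

$$
\frac{J_t}{J_{R+1}}=\frac{k(k-1)}{K(K+1)},\qquad
\nu_t=\frac{2k}{K(K+1)},\qquad
\frac{i_t}{J_t}=\frac2{k-1}.
$$

Let $\varpi=J_{t_1}/J_{R+1}\le\chi^2/K^2$. Then $\sum_{t<t_1}\nu_t\le\varpi$ and $1/J_{R+1}\le\varpi\gamma^N$. The sequence $i_t$ is non-decreasing, because $1/\delta_{t+1}-1/\delta_t\le1$.

*The exponent.* For $k\ge\chi$, summing $(j-1)^{-2}$ over $j\ge k$ gives

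$$
\Xi_{N+k}\le\frac{4\Lambda(1/\pi_\star-1)}{k-2}.
$$

For $t<t_1$, Lemma 1 gives $\omega_t\le(J_t/J_{t_1})^2+\gamma^2/R^2$. Since $i_t/J_t\le1/\gamma$,

$$
\sum_{t<t_1}\omega_t\Big(\frac{i_t}{J_t}\Big)^2\le\sum_{t<t_1}\Big(\frac{i_t}{J_{t_1}}\Big)^2+\frac1R\le\frac{i_{t_1}}{J_{t_1}}+\frac1\chi\le\frac4{\chi-2}.
$$

Hence $\Xi_1\le4\Lambda/(\pi_\star(\chi-2))\le1$, which gives the first term of (10). Moreover, $\Xi_{N+k+1}\le(\chi-2)/(k-1)\le\chi/k$ for $k\ge\chi$.

*The factor $Y_2$.* As $\Xi_{t+1}\le1$ and $\kappa\delta_t^2\le1$,

$$
(1+3\kappa\delta_t^2)e^{\Xi_{t+1}}\le1+3\kappa\delta_t^2+8\Xi_{t+1}.
$$

This is always at most $12$, and it is at most $1+11\chi/k$ for $t=N+k\ge t_1$. Thus

$$
Y_2\le1+\frac{11\chi(\chi-1)+22\chi(K-\chi+1)}{K(K+1)}\le1+\frac{22\chi}K .
$$

*The factor $Y_1$.* For $t<t_1$, Lemma 1 gives $x_t/x_\star\le8+4\log(J_{t_1}/J_t)$. Since $J_t\ge\gamma J_{t+1}$,

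$$
\sum_{t<t_1}\frac{J_{t+1}-J_t}{J_{t_1}}\log\frac{J_{t_1}}{J_t}\le\int_0^1\log\frac1{\gamma s}\,ds=1+\log\frac1\gamma\le\frac1\gamma .
$$

So $Y_1\le1+7\varpi+4\varpi/\gamma\le1+11\chi^2/(\gamma K^2)$. Substituting into (E.2) proves (10). ∎

### Appendix F - Proof of Lemma 4

Condition on the past and on the choices for a round $t>N$ with $\tau=\tau_t^u>0$. Write $x=x_t^u$. The increment $Z$ of $X_u$ equals $\tau/(\phi x)$ with probability $\pi(x)$ and is zero otherwise. Its mean is at most $\tau$, which proves the first claim.

Let $s>0$. If $x\ge2/\phi$, the mean is at most $\tau/2$, and Jensen's inequality gives $\mathbb Ee^{-sZ}\ge e^{-s\tau/2}$. Otherwise $\pi(x)\le\bar\pi:=\pi(2/\phi)<1$. We have $1/(\phi x)\le1/\pi(x)$, and $p\mapsto p(1-e^{-y/p})$ is increasing for $y>0$. Therefore

$$
\mathbb Ee^{-sZ}\ge e^{-g_0(s\tau)},\qquad g_0(y):=-\log\big(1-\bar\pi+\bar\pi e^{-y/\bar\pi}\big).
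$$

The function $g_0$ is continuous and bounded, satisfies $g_0(y)<y$ for $y>0$, and equals $y-\frac{1-\bar\pi}{2\bar\pi}y^2+O(y^3)$ near zero. So there is $c\in(0,1/2]$, depending only on $L$, with

$$
\max\{y/2,g_0(y)\}\le g(y):=y-\frac{cy^2}{1+y}\qquad(y\ge0).
$$

The function $g$ is increasing and concave. Conditioning round by round gives

$$
\mathbb E\exp\Big(\sum_{t>N}g(s\tau_t^u)-sX_u\Big)\ge1. \tag{F.1}
$$

Now let $s\in[1/T,2/T]$ and $b=B_u/T$. On a given history, let $k$ be the number of rounds $t>N$ with $\tau_t^u>0$. If $k\ge1$, put $y=s(T-kB_u)$. By concavity and monotonicity,

$$
sT-\sum_{t>N}g(s\tau_t^u)\ge sT-kg(y/k)\ge kb+\frac{cy^2}{k+y}\ge\frac c{12}\Big(kb+\frac1k\Big).
$$

The last step is immediate if $kb\ge1/2$, and otherwise follows from $y\in[1/2,2]$. Since $kb+1/k\ge\max\{2\sqrt b,\,1/(R-N+1)\}$, the left side is at least

$$
\ell:=\frac c{24}\Big(\frac1{R-N+1}+\sqrt b\Big).
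$$

This also holds for $k=0$, when the left side is $sT\ge1$.

By (F.1), $\mathbb Ee^{-sX_u}\ge e^{-sT}(1+\ell)$ for $s\in[1/T,2/T]$. Jensen's inequality gives $\mathbb Ee^{-sX_u}\ge e^{-sT}$ for all $s>0$. Using $T_0\le T$,

$$
\mathbb E\frac1{T_0+X_u}=\int_0^\infty e^{-sT_0}\,\mathbb Ee^{-sX_u}\,ds\ge\frac1{T_0+T}+\frac{e^{-4}\ell}T .
$$

The lemma follows with $c_L=e^{-4}c/24$. ∎

### Appendix G - Proof of Theorem 3

Fix $\delta\in(1/\sqrt\kappa,1)$, a number $M'$ with $\delta^{-2}<M'+1<\kappa$, and $\Delta'\in(0,\Delta)$. Let $\varrho=1-\delta$.

*Step 1: a chain.* Define $\mathbf p\in\mathbb R^{N+1}$ by

$$
p_k=\sqrt{\Delta'(1-\varrho^2)}\,\varrho^k\quad(0\le k<N),\qquad p_N=\sqrt{\Delta'}\,\varrho^N ,
$$

so that $\|\mathbf p\|^2=\Delta'$. Define an invertible triangular matrix $\mathbf A$ by

$$
(\mathbf A\boldsymbol\lambda)_k=\frac{p_k}\delta(\lambda_k-\varrho\lambda_{k+1})\quad(k<N),\qquad(\mathbf A\boldsymbol\lambda)_N=p_N\lambda_N .
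$$

Then $\mathbf A\mathbf 1=\mathbf p$. For $\mathbf s\in\mathbb R^{N+1}$ and $\boldsymbol\lambda\in\mathcal K=\{1\}\times[0,1]^N$, let

$$
Q(\mathbf s,\boldsymbol\lambda)=-\langle\mathbf A\boldsymbol\lambda,\mathbf s\rangle-\frac{\|\mathbf A\boldsymbol\lambda\|^2}{2M'}-\sum_{k=1}^N\frac{\varrho p_{k-1}^2}{M'\delta^2}\lambda_k .
$$

For $k\ge1$, its derivative in $\lambda_k$ is

$$
\partial_kQ=\frac{\varrho p_{k-1}}\delta\Big(s_{k-1}+\frac{(\mathbf A\boldsymbol\lambda)_{k-1}}{M'}\Big)-A_{kk}\Big(s_k+\frac{(\mathbf A\boldsymbol\lambda)_k}{M'}\Big)-\frac{\varrho p_{k-1}^2}{M'\delta^2}.
$$

If $\lambda_k=\dots=\lambda_N=0$, then $(\mathbf A\boldsymbol\lambda)_k=0$ and $(\mathbf A\boldsymbol\lambda)_{k-1}\le p_{k-1}/\delta$. In that case

$$
\partial_kQ\le\|\mathbf A\|\,(|s_{k-1}|+|s_k|). \tag{G.1}
$$

Also $A_{kk}p_k\le\varrho^2p_{k-1}^2/\delta$ for all $k\ge1$, where the case $k=N$ uses $1-\varrho^2\ge\delta$. At $\mathbf s^\circ=(p_0,\dots,p_{N-1},p_N/U)$ this gives

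$$
\partial_kQ(\mathbf s^\circ,\mathbf 1)\ge\frac{\varrho p_{k-1}^2}{M'}\big(M'+1-\delta^{-2}\big)>0. \tag{G.2}
$$

*Step 2: random instances.* Give the first layer dimension $n$ and every other layer dimension one. Draw $\mathbf v_0,\dots,\mathbf v_{N-1},\boldsymbol\theta_1,\dots,\boldsymbol\theta_U$ independently from $\mathcal N(0,\mathbf I_n/n)$. Let $\mathbf Z_u$ have rows $\mathbf v_0,\dots,\mathbf v_{N-1},\boldsymbol\theta_u$. With $\psi(\mathbf x)=\sqrt{1+\|\mathbf x\|^2}$ and $\epsilon>0$, set

$$
F_u(\mathbf w)=\tfrac12\|\mathbf w\|^2+f_u(\mathbf w^1),\qquad
f_u(\mathbf x)=\max_{\boldsymbol\lambda\in\mathcal K}\Big\{Q(\mathbf Z_u\mathbf x,\boldsymbol\lambda)+\epsilon\psi(\mathbf x)\sum_{k=1}^N(1-\lambda_k)\Big\}.
$$

A batch of size $S$ adds independent noise $\mathcal N(0,\sigma_u^2\mathbf I_n/(nS))$ to the first layer of the gradient and none to the other layers. This satisfies A2.

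The function $f_u$ is a maximum of convex functions, so it is convex. The maximizer $\boldsymbol\lambda=\boldsymbol\lambda_u(\mathbf x)$ is unique, and Danskin's theorem gives

$$
\nabla f_u(\mathbf x)=-\mathbf Z_u^\top\mathbf A\boldsymbol\lambda+\epsilon\nabla\psi(\mathbf x)\sum_{k=1}^N(1-\lambda_k). \tag{G.3}
$$

Let $\mathbf b=\mathbf A^{-\top}\mathbf 1$, so that the sum in (G.3) equals $N+1-\langle\mathbf b,\mathbf A\boldsymbol\lambda\rangle$. Completing the square shows that $\mathbf A\boldsymbol\lambda_u(\mathbf x)$ is the projection onto $\mathbf A\mathcal K$ of $\mathbf c-M'(\mathbf Z_u\mathbf x+\epsilon\psi(\mathbf x)\mathbf b)$, for a constant vector $\mathbf c$. Projections, $\psi$ and $\nabla\psi$ are $1$-Lipschitz. Hence $\nabla f_u$ is Lipschitz with constant

$$
M'(\|\mathbf Z_u\|+\epsilon\|\mathbf b\|)^2+\epsilon N .
$$

Fix $\epsilon$, independently of $n$, so that $M'(1+\epsilon\|\mathbf b\|)^2+\epsilon N<\kappa-1$ and $\epsilon\sqrt{1+\Delta}$ is smaller than each positive bound in (G.2).

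Let $\mathbf x^\circ=\frac1U\sum_u\mathbf Z_u^\top\mathbf p$. As $n\to\infty$, the Gram matrix of the random vectors tends to the identity in probability. Thus $\|\mathbf Z_u\|\to1$ and $\mathbf Z_u\mathbf x^\circ\to\mathbf s^\circ$, while $\|\mathbf x^\circ\|^2$ tends to a limit of at most $\Delta'$.

With probability $1-o(1)$, therefore, A1 holds and, by (G.2), $\boldsymbol\lambda_u(\mathbf x^\circ)=\mathbf 1$ for every $u$. At the point $(\mathbf x^\circ,0,\dots,0)$, the first layer of $\nabla F_u$ is then $p_N(\frac1U\sum_{u'}\boldsymbol\theta_{u'}-\boldsymbol\theta_u)$. These vectors sum to zero, so this point is $\mathbf w_{\rm opt}$. By strong convexity, the heterogeneity gap is at most $p_N^2/2+o(1)<\Gamma$. The instance is thus admissible with probability $1-o(1)$.

*Step 3: the first $N$ rounds.* Fix any protocol. Couple its true run with an auxiliary run that uses the same randomness and differs in one respect: in each round $t\le N$, the maximum defining $f_u$ is restricted to $\lambda_t=\dots=\lambda_N=0$.

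In the auxiliary run, the replies in round $t\le N$ involve only the rows $\mathbf v_0,\dots,\mathbf v_{t-1}$. The first layer $\mathbf x$ of a query in round $t$ is therefore independent of rows $t-1,\dots,N$ of $\mathbf Z_u$. By Chebyshev's inequality and a union bound, with probability $1-O(1/n)$ all these queries satisfy

$$
|(\mathbf Z_u\mathbf x)_k|\le\frac{\epsilon\|\mathbf x\|}{2\|\mathbf A\|}\qquad(k\ge t-1).
$$

By (G.1), the restricted maximizer then has $\partial_kQ-\epsilon\psi(\mathbf x)\le0$ for every $k\ge t$. It satisfies the optimality conditions on all of $\mathcal K$, so the reply equals the true one. The two runs thus coincide with probability $1-o(1)$, uniformly over protocols.

*Step 4: the remaining rounds.* In the auxiliary run, the first $N$ rounds are independent of the $\boldsymbol\theta_u$. Give an observer the $\mathbf v_k$, the random seed of the protocol, and the whole transcript. In each round $t>N$, also reveal $\langle\boldsymbol\theta_u,\mathbf x\rangle$ for the query $\mathbf x$ of user $u$, before the reply.

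The observer then knows $\boldsymbol\lambda_u(\mathbf x)$. By (G.3), a delivered first layer consists of a known vector, the term $-p_N\lambda_N\boldsymbol\theta_u$ with known $\lambda_N\in[0,1]$, and isotropic Gaussian noise. The other layers carry no information.

Every observation is thus a linear measurement of a single $\boldsymbol\theta_u$, either exact or with Gaussian noise, whose coefficients are fixed by earlier observations. By induction, the $\boldsymbol\theta_u$ are independent and Gaussian under the posterior, with covariances

$$
\frac1n\Big(1+\frac{p_N^2}{\sigma_u^2}\sum_{t>N:\,u\in\mathcal U_t^1}\lambda_{N,u,t}^2S_t^u\Big)^{-1}\boldsymbol\Pi_u .
$$

Here $\lambda_{N,u,t}$ is the value of $\lambda_N$ at the query, and $\boldsymbol\Pi_u$ projects onto the orthogonal complement of at most $R$ queries.

The unknown part of $\mathbf x^\circ$ is $\frac{p_N}U\sum_u\boldsymbol\theta_u$. Put $V_u=\sigma_u^2/(\phi U^2P_u)$, so that $\sum_uV_u=V$, and let $T_0'=U^2V/p_N^2$. Every estimator $\hat{\mathbf x}$ in the auxiliary run satisfies

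$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^\circ\|^2\ge\Big(1-\frac Rn\Big)\sum_u\mathbb E\frac{V_u}{U^2V_u/p_N^2+X_u}\ge\Big(1-\frac Rn\Big)\sum_u\mathbb E\frac{V_u}{T_0'+X_u}. \tag{G.4}
$$

*Step 5: passing to the limit.* Let $\hat{\mathbf x}$ be the first layer of the output, projected onto the ball of radius $\sqrt\Delta$. On the events of Steps 2 and 3, $\|\hat{\mathbf x}-\mathbf x^\circ\|$ is at most the error of the true run on an admissible instance. Its fourth moment is bounded uniformly in $n$ and in the protocol. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to (G.4).

The worst-case error is therefore at least the right side of (G.4) minus $o(1)$. For (i), apply Jensen's inequality with $\mathbb EX_u\le T'$. For (ii), apply the second part of Lemma 4 with $T_0'$, which is below $T$ once $\delta$ and $\Delta'$ are close to $1/\sqrt\kappa$ and $\Delta$. Let $n\to\infty$, and then let $\delta\downarrow1/\sqrt\kappa$ and $\Delta'\uparrow\Delta$, so that $T_0'\to T_0$. ∎

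### Appendix H - Proof of Theorem 4

Constants may depend on the fixed parameters. By (1), $\Delta\gamma^{2R_0}=V/T$, so the quantity in Theorem 3 is $T_0=U^2T\gamma^{2(R_0-N)}$.

*Case $R\le R_0$.* If $R\ge\chi$, apply Theorem 2 with $K=\chi$. For large $T$ we have $T_{\rm ov}\le T/2$, and both terms of (10) are $O(\Delta\gamma^{2R})$. If $R<\chi$, output zero.

For the lower bound, take $N=R$ in Theorem 3(i). Then $T_0\ge T$, so $\mathcal E(R,T)\ge\Delta\gamma^{2R}/(2U^2)$. The condition involving $\Gamma$ excludes only boundedly many values of $R$. These are covered because $\mathcal E$ is non-increasing in $R$.

*Case $R\ge R_0$.* Put $Y=\min\{R-R_0+1,\sqrt T\}$. It suffices to show that $T\mathcal E/V-1=\Theta(1/Y)$.

For the upper bound, run Algorithm 1 with $R'=\lfloor R_0+Y-1\rfloor\le R$ rounds and $K=\max\{\chi,\lfloor Y\rfloor\}$. Then $R'-K=R_0+O(1)$ and $T_{\rm ov}=O(\sqrt T+\log^2T)$. The first term of (10) is $O(Y^{-4})V/T$, and the second is $(1+O(1/Y))V/T$.

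For the lower bound, let $j_0\ge1$ be an integer and take

$$
N=\lfloor R_0\rfloor-j_0-\Big\lceil\frac{\log Y}{2\log(1/\gamma)}\Big\rceil .
$$

Since $Y\le\sqrt T$, we have $N\to\infty$ uniformly in $R$ for fixed $j_0$. Moreover,

$$
\frac{T_0}T\le\frac{U^2\gamma^{2j_0}}Y,\qquad R-N+1\le C_1j_0(R-R_0+1),
$$

with $C_1$ independent of $j_0$. The bracket in Theorem 3(ii) is therefore at least $1+c_1/(j_0Y)$, with $c_1>0$ independent of $j_0$. Fix $j_0$ so large that $U^2\gamma^{2j_0}\le\min\{1/2,\,c_1/(2j_0)\}$. Then $T\mathcal E/V\ge1+c_1/(3j_0Y)$. ∎

### Appendix I - Proof of Proposition 1

*Lower bound.* Give each layer dimension $n$. Take $F_u(\mathbf w)=\frac12\|\mathbf w-\boldsymbol\theta_u\|^2$ with independent $\boldsymbol\theta_u\sim\mathcal N(0,a\mathbf I/n)$, where $0<aL<\min\{\Delta,\Gamma\}$. Use independent isotropic Gaussian noise of the permitted variance in each layer. The instance is admissible with probability $1-o(1)$.

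Let $n_{u,l}$ be the number of samples for which user $u$ delivers layer $l$. By the Gaussian posterior formula and Jensen's inequality, the Bayes error is at least

$$
\frac1{U^2}\sum_{u,l}\frac{\sigma_{u,l}^2}{\sigma_{u,l}^2/a+\mathbb En_{u,l}} .
$$

The measure $\tilde\mu_u(\cdot)=\mathbb E\sum_t\tau_t^u\mathbb 1\{x_t^u\in\cdot\}$ has mass at most $T$, and $\mathbb En_{u,l}=P_u\int x^{-1}\pi_l\,d\tilde\mu_u$. Choose a constant $T_0$ with $\sigma_{u,l}^2/a\le P_uT_0\pi_l(1)$ for all $u,l$. Add an atom at $x=1$ to bring the mass of $\tilde\mu_u$ to $T+T_0$, and normalize to obtain $\mu_u$.

Each denominator above is at most $P_u(T+T_0)\int x^{-1}\pi_l\,d\mu_u$. The Bayes error is thus at least $V_{\rm lay}/(T+T_0)$. Inadmissible draws are removed as in Step 5 of Appendix G.

*Upper bound.* Fix $\epsilon\in(0,1)$. The functions $\pi_l(x)/x$ are positive and bounded. By the law of large numbers, there are an integer $b$ and allowances $x_{u,1},\dots,x_{u,b}$ whose empirical measure attains each user's infimum within a factor $1+\epsilon$. Let $\pi'=\min_{u,j}\pi(x_{u,j})$, and define $\chi$ with $\pi'$ in place of $\pi_\star$.

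Run Algorithm 1 for $N+K$ steps, where $N=\lceil R_0\rceil$ and $K\ge\chi$ is fixed, with $(1-\epsilon)T$ in place of $T-T_{\rm ov}$ in (9). Replace each step $t\ge t_1$ by $b$ rounds at the same point $\mathbf y_t$. In the $j$th of these, user $u$ has batch size $S_j=\lceil P_ux_\star m_t/(bx_{u,j})\rceil$, and the deadline is

$$
B_{\max}+\frac{x_\star m_t}b+\frac{\max_{u',j'}x_{u',j'}}{P_{\min}} .
$$

Its delivery probabilities satisfy $q_j^l\ge\pi_l(x_{u,j})$. Let $\mathbf d_t^{u,l}$ be the average of the $b$ vectors given by (5), with weights proportional to $S_jq_j^l$.

By the computation in Appendix B, the sampling variance of layer $l$ is at most $\sigma_{u,l}^2/\sum_jS_jq_j^l$, and the coefficient of the memory term is at most $1/\pi'-1$. For $t\ge t_1$, inequality (D.1) therefore holds with

$$
\omega_t=\frac1{\pi'}-1,\qquad D_t=\frac{(1+\epsilon)V_{\rm lay}}{x_\star m_t}.
$$

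The errors remain unbiased and independent across users, so Appendices C–E apply. The earlier steps still satisfy (E.1), and they contribute at most $12\varpi=O(K^{-2})$ to $Y_2$.

The protocol uses at most $N+bK$ rounds and time $(1-\epsilon)T+O(\log^2T)$, so it eventually meets R1–R2. Hence

$$
\limsup T\mathcal E(R,T)\le\frac{1+\epsilon}{1-\epsilon}V_{\rm lay}+O(1/K).
$$

Let $K\to\infty$ and then $\epsilon\to0$. ∎
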